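# Sharp Noise Requirements for Releasing a Random Round of Sparse Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse decentralized federated learning (SDFL), $m$ nodes train $s$-sparse models in $\mathbb R^n$. The algorithm CEPS protects the data with Gaussian noise calibrated by composition, so its noise multiplier grows like $\sqrt T$ over $T$ rounds. We ask how much can be saved by releasing only the model of one undisclosed, uniformly random round. We prove that the worst-case multiplier is $\min\{\sqrt T,n^{ms}\}$, up to a factor polylogarithmic in $nT$. This holds for fixed $m,s\ge2$ and a fixed privacy budget, on every connected graph with full participation, for nearly isotropic losses whose curvature matches the step size and whose iterates are bounded at an explicit scale. With a convex constraint, the same losses need a multiplier independent of $n$ and $T$. The upper bound extends to all smooth losses, at a cost polynomial in the size of the iterates. For the lower bound, changing one label in a least squares problem already gives the exponent $ms-1$. On even rings, the exponent $m(s-1)/2-1$ persists at arbitrarily small step sizes.

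## I. Introduction

Decentralized federated learning (DFL) trains a model through exchanges between neighbouring nodes, with no server. Sha, Zhou, Kong, and Li [1] require every local model to be sparse, so that it can be transmitted by one-bit compressive sensing. In their algorithm, CEPS, a node averages the models it receives, takes a noisy gradient step, and keeps the $s$ largest entries. Their privacy guarantee [1, Theorem 3] composes the losses of all rounds. A fixed budget therefore calls for noise that grows like $\sqrt T$.

Composition protects the whole trajectory, whereas an outside user often sees a single model. For strongly convex losses and convex constraints, hiding the trajectory removes the growth in $T$. One may hope for the same improvement in SDFL, since sparse projection discards most coordinates. However, the choice of support is also a form of memory, which contraction does not erase. We show that the number of joint supports, about $n^{ms}$, is the level at which the noise requirement stops growing.

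**Table I. Comparison of privacy analyses.**

| Ref. | Losses | Constraint | Release | Conclusion |
|---|---|---|---|---|
| [1] | Bounded gradients | Sparse | All rounds | Composition suffices |
| [6], [7] | Strongly convex | Convex | Last round | Privacy loss converges |
| [8], [9] | Non-convex | Convex, bounded | Last round | Diameter-dependent bounds |
| [10] | Designed, non-convex | None | Last round | Composition is tight |
| Here | Nearly isotropic, bounded iterates | Sparse | Random round | Multiplier $\tilde\Theta(\min\{\sqrt T,n^{ms}\})$ |

### A. Prior Arts

*1) Composition.* Private hard thresholding methods [1]–[3] account for their iterations by composition. For Gaussian noise, the exact composition rule is given in [4].

*2) Hidden-State Upper Bounds.* Privacy amplification by iteration was introduced in [5]. Bounds that converge in $T$ were obtained for strongly convex losses in [6] and for convex losses on bounded convex domains in [7]. Non-convex losses were treated in [8], [9]. At a fixed ratio of diameter to noise, the $T$-independent bounds in these two papers do not tend to zero with the sensitivity.

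*3) Hidden-State Lower Bounds.* The closest work is by Annamalai [10], who designs a non-convex loss that stores a running likelihood ratio in the high digits of an unbounded iterate. Related evidence appears in [11]. We borrow the idea of storing a running test statistic. Our losses are strongly convex, so the storage has to come from the projection.

*4) Finite Memory.* Hellman and Cover [12] showed that the evidence retained by a time-invariant finite machine is at most linear in its number of states, and that counters are nearly optimal. O'Cinneide [13] gave a related perturbation bound for finite Markov chains. Our upper bound is a continuous-state, finite-time analogue. It uses a stability property of noisy top-$s$ selection in the spirit of [14]. Simulating automata by threshold units is classical [15], and counting with coprime cycles is folklore. One obstacle here is that Hessians are symmetric, while symmetric threshold networks have period at most two [16]. We avoid it by letting different nodes own different coordinates.

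### B. Our contribution

The main contribution is a pair of matching bounds on the noise needed to release a random round of CEPS.

- *A ceiling for all smooth losses.* For fixed $m,s$, a multiplier of $n^{ms}$ times a polynomial in the smoothness, the size of the iterates, and $\ln(nT)$ suffices (Theorem 1). Convexity and full participation are not needed.
- *A matching lower bound on every connected graph.* Under full participation, with the step size matched to the curvature, a multiplier of order $\min\{\sqrt T,n^{ms}\}$ is necessary even at condition numbers arbitrarily close to one (Theorem 2). At the scale of these instances, the two bounds agree up to a polylogarithmic factor (Corollary 1).
- *Small step sizes.* On even rings, a lower bound with exponent $m(s-1)/2-1$ holds for arbitrarily small steps, including those required by the convergence theorem of [1] (Theorem 3).

The lower bounds also hold for the last iterate. The upper bound is proved only for the random round.

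### C. Organization

Section II states the model. Section III constructs the hard instances, and Section IV presents the theorems. Section V concludes. Proofs are given in the Appendix.

## II. Preliminaries

### A. Notation

Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms, and $y^+:=\max\{y,0\}$. Let $\Omega:=\{\mathbf w\in\mathbb R^n:\|\mathbf w\|_0\le s\}$. The projection $\mathbb P_\Omega$ keeps the $s$ entries of largest magnitude and acts on matrices column by column. Ties will have probability zero.

### B. Sparse DFL

Let $G$ be a graph on $V=\{1,\dots,m\}$, and let $N_i$ consist of node $i$ and its neighbours. Node $i$ has a loss $f_i=f_i(\cdot\,;D_i)$. Starting from $\mathbf W^0=(\mathbf w_1^0,\dots,\mathbf w_m^0)=\mathbf 0$, CEPS performs

$$
\overline{\mathbf w}_i^k=\frac1{|N_i^k|}\sum_{j\in N_i^k}\mathbf w_j^k,\qquad
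\mathbf w_i^{k+1}=\mathbb P_\Omega\Big(\overline{\mathbf w}_i^k-\frac{\nabla f_i(\overline{\mathbf w}_i^k)-\boldsymbol\xi_i^k}{c}\Big), \tag{1}
$$

with independent noises $\boldsymbol\xi_i^k\sim\mathcal N(\mathbf 0,\varrho\mathbf I)$. The selections $\omega_k=(N_i^k)_{i\in V}$, where $i\in N_i^k\subseteq N_i$, are i.i.d. over $k$ and independent of the data and the noise. *Full participation* means $N_i^k=N_i$.

This is [1, Algorithm 1] with step size $1/c$, noisy communication at every step, and the exact decoding assumed in its analysis. It also describes any common communication period, provided the local steps reuse the noisy gradient. Indeed, such steps do nothing, because $\mathbb P_\Omega((1-\rho)\mathbf v+\rho\mathbb P_\Omega(\mathbf v))=\mathbb P_\Omega(\mathbf v)$ for $\rho\in[0,1]$. The local steps printed in [1] reuse the noiseless gradient, so they are not post-processing, and we do not consider them.

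We measure everything in units of the noise. With $\mathbf x_i^k:=c\mathbf w_i^k/\sqrt\varrho$ and $\tilde f_i(\mathbf x):=(c/\varrho)f_i(\sqrt\varrho\,\mathbf x/c)$, update (1) becomes

$$
\mathbf x_i^{k+1}=\mathbb P_\Omega\big(\overline{\mathbf x}_i^k-\nabla\tilde f_i(\overline{\mathbf x}_i^k)+\mathbf z_i^k\big),\qquad \mathbf z_i^k\sim\mathcal N(\mathbf 0,\mathbf I). \tag{2}
$$

We call the entries of the vector being projected *offers*.

### C. Differential Privacy

Two collections of datasets are *adjacent* if they differ in one record at one node.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(D)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal M(D')\in\mathcal E]+\delta$ for all adjacent $D,D'$ and all events $\mathcal E$.

**Definition 2.** If the gradients have sensitivity at most $u$, the *noise multiplier* is $\sigma:=\sqrt\varrho/u$.

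Let $\tau$ be uniform on $\{1,\dots,T\}$, independent of the run, and undisclosed. We study the release of $\mathbf W^\tau$ or of the average $\boldsymbol\varpi^\tau:=\frac1m\sum_i\mathbf w_i^\tau$. This output is natural because the convergence bound [1, Theorem 1] concerns the average model of a uniformly random round.

By Gaussian composition [4], adjacent trajectories are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\sqrt T/\sigma,1)$. Hence

$$
\sigma\ge4\sqrt T\quad\Longrightarrow\quad\text{the whole trajectory is }(0,0.1)\text{-DP}. \tag{3}
$$

## III. Counting via Sparse Projection

We now construct two datasets, indexed by $\theta=\pm1$. In each round, node 1 obtains a reading $\chi_k\in\{-1,0,1\}$ that is slightly biased towards $\theta$. The supports store the sum $S_k:=\chi_1+\dots+\chi_k$. We set $\chi_k=S_k=0$ for $k\le0$.

In this section, $G$ is connected, participation is full, $m,s\ge2$, and $0<\alpha\le1/(2n)$. Throughout the paper, $C$ is a sufficiently large absolute constant. We assume $n\ge C(ms)^3$ and put

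$$q:=\frac{n}{54ms}.$$

The interval $(q,2q]$ contains at least a constant times $q/\ln q$ primes, hence at least $ms$ primes, all larger than 3.

### A. Registers

Label the nodes so that 2 is adjacent to 1. Take a breadth-first tree rooted at node 1, and let $d_i$ be the depth of node $i$.

Each node owns $s$ *registers*, which are disjoint sets of coordinates. A register has a modulus $p$. Its coordinates, called *states*, are indexed by a *position* in $\mathbb Z_{3p}$ and, for three special registers, by *tags* in $\{-1,0,1\}$:

- the *sensor*, at node 1, has one tag;
- the *delay*, at node 2, has one tag;
- the *adder*, at node 2, has two tags.

The other registers are *plain*. We use two variants. In variant (a), the sensor has $p=1$ and the other moduli are distinct primes in $(q,2q]$. In variant (b), all $ms$ moduli are distinct primes in this interval. A register has at most $54q$ states, so all registers fit in $\mathbb R^n$.

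Every node reads a *guide* in $\mathbb Z_3$ from a *guide register*. For $i\ne1$, this is a fixed non-sensor register of its parent, and the guide is its position modulo 3. For node 1, it is the adder, and the guide is its position plus its two tags, modulo 3.

The intended dynamics is as follows. In round 1, all positions and tags are zero, except that the sensor tag is $\chi_1$. In each later round:

- every position $y$ moves to the unique element of $\{y-1,y,y+1\}$ congruent to the previous guide;
- the delay copies the previous sensor tag;
- the adder copies the previous sensor and delay tags;
- the sensor takes a new reading.

By induction, in round $k$,

$$
\begin{aligned}
&\text{every position at node } i \text{ equals } S_{k-2-d_i},\\
&\text{the sensor, delay, and adder tags are } \chi_k,\ \chi_{k-1},\ (\chi_{k-1},\chi_{k-2}).
\end{aligned}\tag{4}
$$

Indeed, the guide of node 1 is then $S_{k-3}+\chi_{k-1}+\chi_{k-2}=S_{k-1}$, and the guide of node $i\neq1$ is $S_{k-1-d_i}$.

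### B. Scores

Define a symmetric $n\times n$ matrix $\mathbf B_i$, starting from zero. For each state $j$ owned by node $i$, add the following amounts to entry $(j,l)$.

1. Add 12 if $l$ is in the same register as $j$ and their positions differ cyclically by at most one.
2. Add 12 if $l$ is in the guide register and the position of $j$ is congruent to the guide read from $l$.
3. If $j$ is a plain state, add 12 for every $l$ in the guide register. If $j$ is a sensor state, add 10 for every such $l$. If $j$ is a delay state, add 12 when $l$ is a sensor state with the same tag. If $j$ is an adder state, add 6 when $l$ is a sensor state matching its first tag, and 6 when $l$ is a delay state matching its second tag.

Rule 1 is symmetric. For rules 2 and 3, add the same amounts to entry $(l,j)$. All entries then lie in $[0,24]$.

The *bonus* of a state is 2 for the all-zero state of a non-sensor register, 1 for the three sensor states at position zero, and 0 otherwise.

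### C. Losses

Set

$$
L_0:=\sqrt{2\ln(200mnT)},\qquad U:=16L_0,\qquad \gamma:=\frac{\alpha}{48m},\qquad R_0:=\frac U\gamma .
$$

Let $\mathbf b_i$ equal $R_0+U\cdot\text{bonus}$ on the states owned by $i$ and zero elsewhere. Add $h\ge0$ to $\mathbf b_1$ on the sensor states with tag zero. With $\mathbf M_i:=\gamma|N_i|\mathbf B_i$, define

$$
\tilde f_i(\mathbf x)=\tfrac12\mathbf x^\top(\mathbf I-\mathbf M_i)\mathbf x-\langle\mathbf b_i,\mathbf x\rangle-\mathbb 1\{i=1\}\,\tfrac{\theta\mu}{2}\,g(\mathbf x). \tag{5}
$$

The parameters $h$ and $\mu$ are chosen in Lemma 2 of the Appendix.

### D. The Sensitive Record

Let $\mathbf e_{y,\chi}$ be the unit vector of the sensor state with position $y$ and tag $\chi$, and put

$$\mathbf v_y:=\sum_{y'\in\{y-1,y,y+1\}}\frac{\mathbf e_{y',1}-\mathbf e_{y',-1}}{\sqrt2}.$$

In variant (a), all $\mathbf v_y$ coincide, and we take $g(\mathbf x):=\langle\mathbf v_0,\mathbf x\rangle$. The losses are positive definite quadratics, hence least squares losses up to constants. For small $t>0$, subtracting

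$$\tfrac12\big(t\langle\mathbf v_0,\mathbf x\rangle-\theta\mu/(2t)\big)^2$$

from $\tilde f_1$ leaves a positive definite quadratic that does not depend on $\theta$. The two datasets therefore differ in one label.

In variant (b), let $r:=R_0/|N_1|$, and let $\mathbf x_{\rm se}$ be the sensor block of $\mathbf x$. For each sensor state, take a centre $\mathbf o=r\mathbf e_{y,\chi}$ and put $y(\mathbf o)=y$. Take also the centre $\mathbf o=\mathbf 0$, with $y(\mathbf 0)=0$. Fix a smooth function $\varphi$ equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$, and let

$$
g(\mathbf x):=\sum_{\mathbf o}\varphi\Big(\frac{\|\mathbf x_{\rm se}-\mathbf o\|}{r}\Big)\langle\mathbf v_{y(\mathbf o)},\mathbf x_{\rm se}-\mathbf o\rangle .
$$

The last term of (5) is then the bounded smooth loss of one record. At most one summand is nonzero at any point, and $\nabla g=\mathbf v_{y(\mathbf o)}$ when $\|\mathbf x_{\rm se}-\mathbf o\|\le r/4$.

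In both variants, an absolute constant $C_g\ge1$ satisfies

$$
\|\nabla g\|\le C_g,\qquad \|\nabla^2g\|_\infty\le C_g/r. \tag{6}
$$

## IV. Theoretical Analysis

### A. Privacy Guarantee

We use three assumptions, each required for all admissible datasets.

**Assumption 1.** For adjacent datasets and all $\mathbf w$, $\|\nabla f_i(\mathbf w;D_i)-\nabla f_i(\mathbf w;D_i')\|\le u$.

**Assumption 2.** Each map $\mathbf w\mapsto\mathbf w-\nabla f_i(\mathbf w)/c$ is $\alpha$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_\infty$.

**Assumption 3.** With probability at least $1-\beta$, $\|\mathbf x_i^k\|_\infty\le R$ for all $i$ and all $k\le T$.

Assumption 1 is what the privacy proofs in [1] extract from their bounded-gradient condition [1, Assumption 5]. We do not impose that condition, which excludes all strongly convex losses and both test examples of [1].

Assumption 2 holds with $\alpha=1+\ell/c$ whenever the gradients are $\ell$-Lipschitz. We call the losses *nearly isotropic* if it holds with $\alpha\le1/(2n)$. Their curvature then lies in $[(1-n\alpha)c,(1+n\alpha)c]$.

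**Theorem 1.** *Let Assumptions 1–3 hold with $\alpha,R>0$ and $\beta\in(0,\frac12]$. Put*

$$
L:=2\sqrt{\ln(mnT/\beta)},\qquad K:=8msL^3,\qquad J:=\binom ns^{m}\lceil10\alpha sKR\rceil^{ms}.
$$

*Then $\mathbf W^\tau$ is $(\varepsilon,2e^\varepsilon\beta)$-DP with $\varepsilon=4KJ/\sigma$.*

*Proof.* See Appendix C. ∎

For given $R$, the number of rounds enters only through $\ln T$.

### B. Lower Bounds

**Theorem 2.** *Let $G$ be connected, with full participation. Let $m,s\ge2$, $n\ge C(ms)^3$, and $0<\alpha\le1/(2n)$. Suppose that either*

*(a) $1\le\sigma\le C^{-1}\min\{\sqrt T,q^{ms-1}\}$, or*

*(b) $1\le\sigma\le C^{-1}\min\{\sqrt T,q^{ms}\}$.*

*Then there are two adjacent datasets satisfying Assumptions 1–3, with $\beta=0.01$ and $R=Cm\sqrt{\ln(nT)}/\alpha$, such that a test seeing only the support of $\boldsymbol\varpi^\tau$ identifies either dataset with probability at least $0.8$. In particular, $\boldsymbol\varpi^\tau$ is not $(1,0.1)$-DP. The same holds for $\boldsymbol\varpi^T$.*

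*In case (a), all losses are least squares losses and the datasets differ in one label. In case (b), the differing record has a bounded smooth loss and all other records have least squares losses.*

*Proof.* See Appendix D. ∎

For $\alpha,\beta,R$ as in Theorem 2, let $\sigma^*$ be the infimum of all $\sigma\ge1$ such that $\boldsymbol\varpi^\tau$ is $(1,0.1)$-DP whenever Assumptions 1–3 hold.

**Corollary 1.** *Let $G,m,s,n,\alpha$ be as in Theorem 2, with full participation. For every $T\geq1$, up to factors depending only on $m$ and $s$,*

$$
\min\{\sqrt T,\ n^{ms}\}\ \lesssim\ \sigma^*\ \lesssim\ \min\{\sqrt T,\ n^{ms}\ln^{2ms+2}(nT)\}.
$$

*Proof.* The lower bound is Theorem 2(b). For the upper bound, use (3) and Theorem 1 with $\varepsilon=1$. Here $K\lesssim\ln^{3/2}(nT)$, $\alpha R\lesssim\ln^{1/2}(nT)$, and $2e\beta<0.1$. ∎

The projection alone causes this growth. To see this, replace $\Omega$ by a closed convex set. For nearly isotropic losses, the gradient step is $\frac12$-Lipschitz in the Euclidean norm. Under common noise and selections, the vectors being projected in two adjacent runs then stay within $2/\sigma$ at every node. Conditionally on the earlier randomness, any given round is a Gaussian mechanism with shift at most $2\sqrt m/\sigma$. Hence $\sigma=8\sqrt m$ suffices for all $n$ and $T$.

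Theorem 2 takes $c$ close to the curvature. The convergence theorem of [1] instead requires $c/\ell$ to exceed a large constant depending on the network. The next result covers such steps.

**Theorem 3.** *Let $G$ be a ring with an even number $m\ge4$ of nodes and full participation. Let $s\ge2$, $n\ge C(ms)^3$, $0<\eta\le10^{-3}$, and*

$$1\le\sigma\le C^{-1}\min\{\sqrt T,\ q^{m(s-1)/2-1}\}.$$

*There are two least squares datasets, differing in one label and with all Hessian eigenvalues in $[\eta c/2,3\eta c/2]$, for which neither $\boldsymbol\varpi^\tau$ nor $\boldsymbol\varpi^T$ is $(1,0.1)$-DP. They satisfy Assumptions 1–3 with $\alpha=1$, $\beta=0.01$, and $R=C(n/\eta)^2\sqrt{\ln(nT)}$.*

*Proof.* See Appendix E. ∎

For this class and fixed $m,s,\eta$, Theorem 1 gives the ceiling $n^{3ms}$ up to logarithms. The exponent is therefore again of order $ms$, but we do not determine its constant.

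## V. Conclusion

Under the conditions of Corollary 1, releasing a random round instead of the whole trajectory saves only a constant factor in noise until $T$ is about $n^{2ms}$. Beyond that point, the required noise grows at most polylogarithmically. Hence the $\sqrt T$ growth in [1, Theorem 3] cannot be removed at practical horizons through strong convexity and hidden iterates alone.

The hard instances are worst-case ones. They are strongly heterogeneous, do not reach consensus, and violate the global heterogeneity and gradient bounds of [1]. We leave open whether similar local data permit a better guarantee, and whether Theorem 1 has an analogue for the last iterate.

## Appendix

### A. Basic Inequalities

Let $z$ be standard normal, and let $\hat z$ be any conditional expectation of $z$. For $t\ge0$,

$$
\Pr(|z|>t)\le e^{-t^2/2},\qquad \mathbb E\big[|z|\mathbb 1\{|z|>t\}\big]\le e^{-t^2/2},\qquad \Pr(|\hat z|>t)\le2e^{-t^2/2}. \tag{7}
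$$

The last bound follows from Jensen's inequality for the moment generating function.

If $\mathbb E\Delta=0$ and $y\in\mathbb R$, then

$$
\mathbb E(y+\Delta)^+-y^+\ge\max\big\{0,\ \tfrac12\mathbb E|\Delta|-|y|\big\}. \tag{8}
$$

This follows from Jensen's inequality and from $(y+\Delta)^+-y^+\ge\Delta^+-|y|$.

### B. Key Lemmas

**Lemma 1.** *Let $K,L$ be as in Theorem 1. Let $\mathbf A,\mathbf V\in\mathbb R^{n\times m}$, let $\mathbf Z$ have independent standard normal entries, and put $\mathbf X_t:=\mathbb P_\Omega(\mathbf A+t\mathbf V+\mathbf Z)$. For every measurable $\psi$ with $|\psi|\le1$,*

$$
\big|\mathbb E[\langle\mathbf V,\mathbf Z\rangle\psi(\mathbf X_0)]\big|\le K\|\mathbf V\|_\infty\big(\mathbb E|\psi(\mathbf X_0)|+\beta/T\big). \tag{9}
$$

*If moreover $\|\mathbf V\|_\infty\le1/(5K)$, then*

$$
|\mathbb E\psi(\mathbf X_1)-\mathbb E\psi(\mathbf X_0)|\le\tfrac14\big(\mathbb E|\psi(\mathbf X_0)|+\beta/T\big). \tag{10}
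$$

*Proof.* Put $\iota:=e^{-L^2/2}=(\beta/(mnT))^2$, and note that $L\ge1$. Consider one column $\mathbf x=\mathbb P_\Omega(\mathbf a+\mathbf z)$. Let $\kappa$ be the smallest magnitude on its support, and define

$$\hat{\mathbf z}:=\mathbb E[\mathbf z\mid\mathbf x],\qquad p_j(t):=\Pr(|a_j+z_j|\ge t).$$

Given $\mathbf x$, the variables $z_j$ off the support are independent normals conditioned on $|a_j+z_j|<\kappa$. Since $\mathbb Ez_j=0$, (7) gives

$$|\hat z_j|\le\frac{Lp_j(\kappa)+\iota}{1-p_j(\kappa)}\qquad\text{for } j\notin\operatorname{supp}\mathbf x.$$

We exclude two events. First, $\|\hat{\mathbf z}\|_\infty>L$ has probability at most $2n\iota$ by (7).

Second, $\sum_jp_j(\kappa)>2s+L^2$ has probability at most $\iota$. This is trivial if $n\le2s+L^2$. Otherwise, choose $t_0$ with $\sum_jp_j(t_0)=2s+L^2$. The event implies $\kappa<t_0$, so the number $Y$ of indices with $|a_j+z_j|\ge t_0$ is at most $s$. Furthermore,

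$$\Pr(Y\le s)\le2^s\,\mathbb E2^{-Y}\le2^se^{-s-L^2/2}\le\iota .$$

Outside these events, treating the cases $p_j(\kappa)\le\frac12$ and $p_j(\kappa)>\frac12$ separately gives $|\hat z_j|\le2Lp_j(\kappa)+2\iota$ off the support. Hence

$$\|\hat{\mathbf z}\|_1\le sL+2L(2s+L^2)+2n\iota\le8sL^3 .$$

The columns are independent. Thus $\|\mathbb E[\mathbf Z\mid\mathbf X_0]\|_1\le K$ outside an event determined by $\mathbf X_0$ of probability at most $3mn\iota$. By the Cauchy–Schwarz inequality, that event contributes at most

$$\|\mathbf V\|\sqrt{3mn\iota}\le\sqrt3\,\|\mathbf V\|_\infty\beta/T$$

to the left side of (9). This proves (9).

For (10), differentiating the Gaussian density gives $\frac d{dt}\mathbb E\psi(\mathbf X_t)=\mathbb E[\langle\mathbf V,\mathbf Z\rangle\psi(\mathbf X_t)]$. Let $y(t):=\mathbb E|\psi(\mathbf X_t)|+\beta/T$. Applying (9) to $|\psi|$ gives $y'\le y/5$. Applying it to $\psi$ bounds the left side of (10) by

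$$\int_0^1\frac{y(t)}5\,dt\le(e^{1/5}-1)y(0)\le\frac{y(0)}4.\qquad∎$$

A *reading* is the index $\chi\in\{-1,0,1\}$ of the largest of

$$
z_{-1}-\theta\mu/\sqrt8,\qquad z_0+h,\qquad z_1+\theta\mu/\sqrt8, \tag{11}
$$

where $z_{-1},z_0,z_1$ are independent standard normals.

**Lemma 2.** *Let $\mu_0\in(0,1]$ and positive integers $T',Q$ satisfy $\mu_0\min\{\sqrt{T'},Q\}\ge63000$. There are $\mu\in[0,\mu_0]$ and $h\in[0,1+2\sqrt{\ln T'}]$ such that, for each $\theta=\pm1$, the sums of independent readings satisfy*

$$
\Pr\big(0<\theta S_k<Q/2\ \text{ for all } T'/20\le k\le T'\big)\ge0.96 .
$$

*Proof.* By symmetry, take $\theta=1$. Put $a:=\min\{\sqrt{T'},Q\}/210$, so that $\mu_0a\ge300$ and $a^2/T'\in[1/T',1/2]$.

The probability $\Pr(\chi\ne0)$ is continuous in $(\mu,h)$ and strictly decreasing in $h$. It is at least $\frac12$ at $h=0$. By (7), it is at most $1/T'$ at $h=1+2\sqrt{\ln T'}$. Hence there is a continuous choice $h=h(\mu)$ in this range with $\Pr(\chi\ne0)=a^2/T'$.

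Let $Y:=(z_1-z_{-1})/\sqrt2+\mu/2\sim\mathcal N(\mu/2,1)$. Then $\chi\ne0$ exactly when $|Y|$ exceeds the independent variable $\sqrt2(z_0+h)-(z_1+z_{-1})/\sqrt2$, and in that case $\chi=\operatorname{sign}Y$. Both $\Pr(\chi\ne0\mid|Y|)$ and $\mathbb E[\operatorname{sign}Y\mid|Y|]=\tanh(\mu|Y|/2)$ are nondecreasing in $|Y|$. Chebyshev's association inequality gives

$$
\mathbb E[\chi\mid\chi\ne0]\ge\mathbb E\operatorname{sign}Y=\Pr(|z|\le\mu/2)\ge\mu/3 .
$$

The left side vanishes at $\mu=0$, and $100/a\le\mu_0/3$. By continuity, some $\mu\le\mu_0$ makes it equal to $100/a$.

With this choice, $\mathbb ES_k=100ak/T'$ and $\operatorname{Var}S_{T'}\le a^2$. By Kolmogorov's inequality, $\max_{k\le T'}|S_k-\mathbb ES_k|<5a$ with probability at least $0.96$. On this event, $0<S_k<105a\le Q/2$ throughout the stated range. ∎

**Lemma 3.** *Consider the losses (5) with $0\le\mu\le1/C_g$ and $0\le h\le1+2\sqrt{\ln T}$. There are independent readings $\chi_1,\dots,\chi_T$ such that the following holds with probability at least $0.99$. For all $i$ and $1\le k\le T$, the support of $\mathbf x_i^k$ consists of the states of node $i$ specified by (4), and its nonzero entries lie in $[R_0,R_0+45U]$.*

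*Proof.* Define $\chi_k$ by (11), using the three entries of $\mathbf z_1^{k-1}$ at sensor position $S_{k-2}$. This position is determined by earlier noise, so the readings are independent. By (7), with probability at least $0.99$, all noise entries have magnitude at most $L_0$. We work on this event and use induction on $k$.

*Part 1: Ideal levels.* For a state $j$ owned by node $i$, define its *level* as its bonus plus $\sum_l(\mathbf B_i)_{jl}$. The sum runs over the states $l$ held in the previous round by the nodes of $N_i$.

Call the intended new state of a non-sensor register a *winner*. Call the three sensor states at the intended new position *candidates*. Their rows of $\mathbf B_1$ are identical, and so are their bonuses.

In round 1, winners have level 2, candidates have level 1, and all other states have level 0.

Consider a later round. The transposed entries from rules 2 and 3 lie in rows not owned by node $i$, with one exception: the adder adds at most 6 to the level of a delay state. Therefore:

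- winners have level between 36 and 44;
- candidates have level 34 or 35;
- any other adder state has level at most $30+2$;
- any other state has level at most $24+6+2$.

In every round, consecutive groups among winners, candidates, and other states are thus separated by at least one level.

*Part 2: Actual offers.* By (2) and (5), the offers of node $i$ are

$$
\gamma\mathbf B_i\sum_{j\in N_i}\mathbf x_j^{k-1}+\mathbf b_i+\mathbb 1\{i=1\}\tfrac{\theta\mu}2\nabla g(\overline{\mathbf x}_1^{k-1})+\mathbf z_i^{k-1}.
$$

Recall that $\gamma R_0=U$ and $\gamma\le1/(96mn)$. Replacing the previous nonzero entries by $R_0$ in the first term changes an owned offer by at most $42\cdot45\gamma U\le U/8$. The noise, $h$, and the term containing $g$ contribute at most $L_0+2L_0+\frac12\le U/4$. Each owned offer is therefore within $3U/8$ of $R_0+U\cdot\text{level}$.

In a row not owned by $i$, the matrix $\mathbf B_i$ is nonzero only in columns owned by $i$. Such offers have magnitude at most

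$$24s\gamma(R_0+45U)+L_0\le25sU<R_0/2.$$

The projection consequently keeps all winners and, at node 1, the largest candidate. The retained values lie in $[R_0,R_0+45U]$.

*Part 3: The reading.* In variant (b), the sensor block of $\overline{\mathbf x}_1^{k-1}$ is within $45\gamma r\le r/4$ of the centre of the previous sensor state, or equals $\mathbf 0$ when $k=1$. In both variants, then, $\nabla g=\mathbf v_y$ for a position $y$ within one step of the candidates. Up to a common term, their three offers are exactly (11). The selected tag is $\chi_k$. ∎

### C. Proof of Theorem 1

*Part 1: Interpolation.* Fix two adjacent datasets. Write (2) as

$$\mathbf X^{k+1}=\mathbb P_\Omega\big(F(\mathbf X^k,\omega_k)+\mathbf Z^k\big).$$

Let $F_0,F_1$ be the maps for the two datasets, modified so that they first clip the entries of their argument to $[-R,R]$. By Assumption 3, clipping changes each output law by at most $\beta$ in total variation.

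For $t\in[0,1]$, run the chain with $F_t:=(1-t)F_0+tF_1$. Fix an event $\mathcal E$ and put $p(t):=\Pr(\mathbf X^\tau\in\mathcal E)$. Suppressing $t$, define

$$
\phi_k(\mathbf X):=\frac1T\sum_{j=1}^{T-k}\Pr(\mathbf X^j\in\mathcal E\mid\mathbf X^0=\mathbf X),\qquad H_k:=\phi_k+\frac{\mathbb 1_{\mathcal E}}T .
$$

Then $\phi_T=0$, and $\phi_k$ is nonincreasing in $k$. The chain is time-homogeneous, so

$$\Delta_k:=H_{k+1}(\mathbf X^{k+1})-\phi_k(\mathbf X^k)\in[-1,1]$$

has mean zero given $\mathbf X^k$. Put $v_k(\mathbf X):=\mathbb E[\,|\Delta_k|\mid\mathbf X^k=\mathbf X]$.

Let $\mathbf V^k:=(F_1-F_0)(\mathbf X^k,\omega_k)$. By Assumption 1, $\|\mathbf V^k\|_\infty\le1/\sigma$. Since these shifts are bounded, we may differentiate the joint density of the offers under the integral, which gives

$$
p'(t)=\sum_{k=0}^{T-1}\mathbb E\Big[\langle\mathbf V^k,\mathbf Z^k\rangle\frac1T\sum_{j=1}^T\mathbb 1_{\mathcal E}(\mathbf X^j)\Big]=\sum_{k=0}^{T-1}\mathbb E\big[\langle\mathbf V^k,\mathbf Z^k\rangle\Delta_k\big].
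$$

For the second equality, note that $\langle\mathbf V^k,\mathbf Z^k\rangle$ has mean zero given the past and $\omega_k$. The terms $j\le k$ therefore vanish, the remaining terms average to $H_{k+1}(\mathbf X^{k+1})$, and $\phi_k(\mathbf X^k)$ may be subtracted. Applying (9) conditionally on $(\mathbf X^k,\omega_k)$ yields

$$
|p'(t)|\le\frac K\sigma\Big(\sum_{k=0}^{T-1}\mathbb Ev_k(\mathbf X^k)+\beta\Big). \tag{12}
$$

*Part 2: Cells.* Assign to each column an $s$-element set containing its support, by a fixed rule. Divide $[-R,R]$ into $\lceil10\alpha sKR\rceil$ equal intervals. Classifying $\mathbf X\in\Omega^m$ by these sets and by the intervals containing its clipped entries gives at most $J$ cells.

By Assumption 2, any two points in one cell satisfy

$$\|F_t(\mathbf X,\omega)-F_t(\mathbf X',\omega)\|_\infty\le\frac1{5K}\qquad\text{for every }\omega.$$

Apply (10) with $\psi=H_{k+1}-\phi_k(\mathbf X)$ and average over $\omega$. This gives

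$$
|\phi_k(\mathbf X')-\phi_k(\mathbf X)|\le\tfrac14\big(v_k(\mathbf X)+\beta/T\big). \tag{13}
$$

*Part 3: The contribution of one cell.* We use a discrete form of Tanaka's local-time argument. Fix a cell $\mathcal C$ and a point $\mathbf X'\in\mathcal C$, and put $Y_k:=\phi_k(\mathbf X^k)-\phi_k(\mathbf X')$. Since $\phi_{k+1}(\mathbf X')\le\phi_k(\mathbf X')$,

$$(Y_k+\Delta_k)^+\le Y_{k+1}^++\mathbb 1_{\mathcal E}(\mathbf X^{k+1})/T .$$

Summing over $k$ and using $Y_T=0$, we obtain

$$\sum_{k=0}^{T-1}\mathbb E\big[(Y_k+\Delta_k)^+-Y_k^+\big]\le p(t).$$

Condition each summand on $\mathbf X^k$. By (8), the result is always nonnegative. By (8) and (13), it is at least $\frac14(v_k(\mathbf X^k)-\beta/T)$ when $\mathbf X^k\in\mathcal C$. Hence

$$\sum_{k=0}^{T-1}\mathbb E\big[\mathbb 1_{\mathcal C}(\mathbf X^k)\big(v_k(\mathbf X^k)-\beta/T\big)\big]\le4p(t).$$

*Part 4: Conclusion.* Summing over cells gives $\sum_k\mathbb Ev_k(\mathbf X^k)\le4Jp(t)+\beta$. By (12), $|p'|\le\varepsilon(p+\beta/2)$, and so

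$$p(1)+\beta/2\le e^\varepsilon\big(p(0)+\beta/2\big).$$

Undoing the clipping gives Definition 1 with additive term $\frac32e^\varepsilon\beta+\frac12\beta\le2e^\varepsilon\beta$. ∎

### D. Proof of Theorem 2

Use the corresponding variant of Section III, and let $Q$ be the product of all moduli. Then $Q\ge q^{ms-1}$ in case (a), and $Q\ge q^{ms}$ in case (b). For large $C$, Lemma 2 applies with $T'=T$ and $\mu_0=1/(C_g\sigma)$. Take $\mu$ and $h$ from that lemma.

We first check the assumptions. By (6), the gradients of the two unscaled losses differ by at most $\sqrt\varrho\,\mu C_g\le u$. The entries of $\mathbf I-\nabla^2\tilde f_i$ have magnitude at most $24m\gamma+1/(2r)\le\alpha$. Assumption 3 follows from Lemma 3, because $R_0+45U\le2R_0\le R$.

We now describe the test. On the event of Lemma 3, the nodes have disjoint supports, so the support of $\boldsymbol\varpi^k$ reveals every position. By (4), it gives $S_{k-2-d}$ modulo 3 for every depth $d$ in the tree. Consecutive sums differ by $-1$, $0$, or $1$, so their differences are determined exactly. We thus know $S_{k-2}$ modulo each modulus, and modulo $Q$ by the Chinese remainder theorem. The test outputs the sign of the representative in $(-Q/2,Q/2)$. It does not use $k$.

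On the events of Lemmas 2 and 3, the output is $\theta$ whenever $k-2\ge T/20$. Since $T\ge C^2$, this holds for $k=T$, and it holds for $k=\tau$ with probability at least $0.9$. The error probability is at most $0.04+0.01+0.1<0.2$. As $0.8>0.2e+0.1$, the release is not $(1,0.1)$-DP. ∎

### E. Proof of Theorem 3

With a small step, a selected coordinate has a large advantage in the next round. We remove this advantage by clearing each node's registers in alternate rounds. Number the nodes along the ring. Call node $i$ *awake* in round $k$ if $k\equiv i\pmod2$, and *asleep* otherwise.

*Part 1: Registers.* Give each node $s-1$ registers. Within each pair of nodes $(1,2),(3,4),\dots$, match the registers as *twins* with a common modulus. One twin pair consists of the sensor at node 1 and the delay at node 2, with modulus 1. The other $m(s-1)/2-1$ twin pairs are plain and receive distinct primes in $(q,2q]$. There is no adder.

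The guide of node $i\ge2$ is the position of a fixed register at node $i-1$. The guide of node 1 is the position plus the tag of the delay. Both are taken modulo 3.

Define $\mathbf B_i$ as in Section III-B, except that rule 1 compares a state with the twin register and is also added to the transposed entry. The entries are at most 36 and the diagonal is zero. An owned row involves only states of neighbours.

In the intended dynamics, an awake node $i$ holds the position $S_{(k-i)/2}$ in round $k$. The sensor in round $2j-1$ and the delay in round $2j$ have tag $\chi_j$. This is consistent with the rules. The guide read by node 1 for round $2j+1$ is $S_{j-1}+\chi_j=S_j$. The guide read by node $i\ge2$ for round $k$ is $S_{(k-i)/2}$. In each case, the twin's previous position is within one step of the new position. The level bounds in Part 1 of Lemma 3 remain valid.

*Part 2: Losses.* Set

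$$\gamma:=\frac\eta{250n},\qquad R_0:=\frac U\gamma,\qquad R_1:=\frac{R_0}{2.1},\qquad\lambda:=1-\eta,\qquad\nu:=-\frac\lambda3 .$$

Reserve $s$ unused coordinates, shared by all nodes: one *starter* and $s-1$ *blanks*. Let $\boldsymbol\Gamma$ be the symmetric zero-one matrix joining the starter to each blank. Use (5), with $g$ from variant (a) and

$$\mathbf M_i:=\lambda\mathbf I+3\gamma\mathbf B_i+\gamma\boldsymbol\Gamma .$$

Define $\mathbf b_i$ as before on the registers. Set it to $4(-1)^i(1-\nu)R_1/\gamma$ on the starter and to $(1+\frac43(-1)^i)R_1$ on each blank.

The matrix $\mathbf M_i-\lambda\mathbf I$ has operator norm at most $108\gamma n\le\eta/2$. This gives the stated eigenvalues. Also, $\|\mathbf M_i\|_\infty\le1$, which is Assumption 2.

*Part 3: Alternation.* Work on the event that all noise entries have magnitude at most $L_0$. We show by induction that:

- every node keeps the starter;
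- an asleep node keeps all blanks, with values at most $4R_1$;
- an awake node keeps its intended states, with values in $[R_0,R_0+45U]$.

Averaging on the ring multiplies the vector $((-1)^i)_i$ by $-\frac13$. The starter offer in round $k$ is therefore

$$4(-1)^i(1-\nu^k)R_1/\gamma,$$

up to an error of at most $(4s\gamma R_1+L_0)/\eta\le3sU/\eta$. For $k\ge1$, its magnitude exceeds $3R_1/\gamma$, which dominates all other offers bounded below.

The starter, the bias, and the noise contribute $(1+\frac43(-1)^i\nu^k)R_1$ to a blank offer in round $k+1$, up to an error of at most $U$. In units of $R_1$, the blank offers at asleep and awake nodes are thus, respectively,

$$
\Theta_{k+1}=1+\tfrac{2\lambda}3\Theta_k+\tfrac43\big(\tfrac\lambda3\big)^k,\qquad
\Theta'_{k+1}=1+\tfrac\lambda3\Theta_k-\tfrac43\big(\tfrac\lambda3\big)^k,\qquad\Theta_0=0,
$$

up to an accumulated error of at most $3U/R_1<0.001$.

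For $\lambda=1$, these sequences are

$$\Theta_k=3+\frac{2^k-4}{3^k},\qquad\Theta'_{k+1}=2+\frac{2^k-8}{3^{k+1}}.$$

For $\lambda=1-\eta$, the change $e_k$ in $\Theta_k$ satisfies $e_{k+1}\le\frac23e_k+2.6\eta$, and the change in $\Theta'_{k+1}$ is at most $\frac13e_k+1.5\eta$. Both changes are below $0.008$. We obtain the following bounds on the magnitudes of the offers, in units of $R_1$.

| Node | Blanks | Owned states | Other coordinates, except the starter |
|---|---|---|---|
| Asleep, round 1 | $[2.3,\,2.4]$ | $\le2.11$ | $\le0.01$ |
| Asleep, later rounds | $[2.98,\,3.2]$ | $\le2.81$ | $\le0.01$ |
| Awake | $\le2.05$ | $[2.09,\,2.11]$ | $\le0.71$ |

For the last two columns, the term $\lambda\mathbf I$ contributes at most $(R_0+45U)/3$ to a state held in the previous round, and nothing to other states. Apart from this term and the base bias $R_0$, the contributions total at most $50sU<0.001R_1$.

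An asleep node therefore keeps the blanks. At an awake node, no owned state was held in the previous round, so $\lambda\mathbf I$ does not affect the owned offers. Parts 2 and 3 of Lemma 3 apply to these offers. They show that the node keeps its intended states, with independent readings defined from the noise in the odd rounds. This completes the induction.

*Part 4: Decoding.* In each round, one node of every pair is awake, and the awake nodes hold sums with consecutive indices. As in Appendix D, the support of $\boldsymbol\varpi^k$ determines $S_{\lfloor(k-1)/2\rfloor}$ modulo the product $Q\ge q^{m(s-1)/2-1}$ of the distinct primes.

Choose $\mu,h$ by Lemma 2, with $T'=\lceil T/2\rceil$ and $\mu_0=1/(C_g\sigma)$. The decoded index lies in $[T'/20,T']$ for $k=T$, and with probability at least $0.9$ for $k=\tau$. The test again succeeds with probability at least $0.8$.

Assumption 1 follows as in Appendix D. On the event of Part 3, all entries have magnitude at most $6R_1/\gamma\le C(n/\eta)^2\sqrt{\ln(nT)}$, which gives Assumption 3. ∎
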